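# The Price of Adaptive Complexity in Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive complexity model predictive control (MPC) applies a complex model on some stages of the horizon and a simple model on the rest. This work determines how many complex stages a controller needs when it is not told where they belong. We assume that the simple model never charges more for a motion than the complex one, and that optimal control problems are solved globally. Suppose that in hindsight $m$ windows of at most $\ell$ complex stages suffice, in the sense that every near-optimal mixed plan lifts to a near-optimal feasible plan. The worst-case number of complex stages needed to find a near-optimal plan is then $\Theta(m^2\ell)$ for arbitrary nonlinear or hybrid models. It is $\Theta(m\ell+m\min\{m\ell,\tau\})$ if the simple model settles to a reference in $\tau$ stages. It is $\Theta(m\ell)$ if the simple cost is smooth and strongly convex with bounded condition number and the complex model adds only convex terms. None of these bounds involves the horizon length or the dimension of the complex system. The upper bounds come from deterministic algorithms, and the lower bounds also apply to randomized ones.

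## I. Introduction

A legged robot can often be treated as a single rigid body, except during a few events such as takeoff and landing. Norby, Tajbakhsh, Yang, and Johnson [1] built adaptive complexity MPC (ACMPC) on this observation. Their controller uses a template model wherever it exactly reproduces a feasible motion of the full system, or anchor [2], and uses the anchor elsewhere.

Their stated goal is to use as little complexity as possible, but their analysis concerns feasibility and stability. It bounds neither the number of complex stages nor the cost lost by simplifying. They also report conservative schedules and identify infeasible references as an open issue. Whether adaptation can approach the best schedule in hindsight has therefore remained unclear. The difficulty is that the stage which rules out an attractive plan may look no different from many harmless ones.

We call the worst-case number of complex stages needed to find a near-optimal plan the *price of adaptation*. For optimistic simple models, and for tasks on which $m$ windows of length at most $\ell$ suffice with a margin (Definition 1), we establish three claims.

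1. The price is independent of the horizon, with no convexity, smoothness, or controllability assumption. It exceeds $m\ell$ by a factor of order $m$.
2. If the template settles to a reference in $\tau$ stages, each window incurs only $O(\tau)$ overhead beyond a constant factor. The anchor can be arbitrary, and the reference need not be feasible for it.
3. If the template is well conditioned and the anchor adds convex terms, adaptation costs only a constant factor, at every accuracy and without a constraint qualification.

Each bound is tight up to constants. The first requires a change of method: refining until the simplified solution becomes admissible can take a constant fraction of the horizon when three stages suffice.

Section II reviews related work and Section III states the problem. Section IV presents the algorithms, which Section V analyzes. Section VI relates the assumptions to legged systems, and Sections VII and VIII discuss limitations and conclude.

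## II. Related Work

Model hierarchy predictive control places a complex model early in the horizon and a simple one later [3]. Khazoom et al. optimize such schedules numerically [4], and Wang et al. use convex relaxations in the later portion [5]. Recent work motivates schedules through decay of sensitivity [6], or guarantees full-order safety with a reduced model [7]. These works do not bound an adaptively chosen schedule by the best one in hindsight.

The closest algorithmic precedent is planning with adaptive dimensionality [8], [9]. It also assumes an optimistic simple model, and it inserts or grows high-dimensional regions until a suboptimality test passes. Its termination proof allows those regions to fill the whole space. For lazy shortest paths [10], Haghtalab et al. [11] prove optimality with an omniscient edge selector, and bounds in terms of graph size for random instances. Working set methods offer guarantees on progress [12], on asymptotic active set identification [13], or in terms of the number of variables [14]. The bounds here are instead in terms of an unknown sufficient schedule.

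Several proof ideas come from elsewhere. Algorithm 1 adapts the argument that bounds decision tree depth by a product of certificate sizes [15], and the lower bounds use the familiar hard distribution for an AND–OR formula. Algorithm 2 combines the region growth of [8] with charging in the spirit of [16] and standard turnpike estimates [17], [18]. The summation over scales for Algorithm 3 is inspired by Zhang's analysis of orthogonal matching pursuit [19]. The stability argument is that of suboptimal MPC [20].

## III. Preliminaries

A *plan* is a sequence $x=(x_0,\dots,x_N)$ of complex states with $x_0$ given. Stage $i$ joins knots $i$ and $i+1$. Its cost $c_i(x_i,x_{i+1})\in[0,\infty]$ is the least cost of a feasible input producing that transition, and is infinite if there is none. Terminal costs and constraints are included in $c_{N-1}$. The full problem has value
$$V^*=\min_x\sum_{i=0}^{N-1}c_i .$$

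As in [1], a reduction $\psi$ gives the template states $y_i=\psi(x_i)$, and lifts $\psi_i^\dagger$ satisfy $\psi\circ\psi_i^\dagger=\mathrm{id}$. Lifted states are *on the manifold*. Each interior stage $1\le i\le N-2$ has two costs defined on template states.

- The cost $a_i(y_i,y_{i+1})$ is that of the simple model.
- The cost $b_i(y_i,y_{i+1})$ is the least complex cost of a lifted state-control pair that is feasible and reaches $\psi^\dagger_{i+1}(y_{i+1})$ exactly. It is infinite if there is none.

Thus $b_i$ encodes the admissibility conditions of [1]. We evaluate $a_i$ on plans through $\psi$, and set $b_i=\infty$ unless both knots are on the manifold. Put $a_0=a_{N-1}=0$.

**Assumption 1.** (A) The simple model is optimistic: $0\le a_i\le c_i\le b_i$ on interior stages. (B) $0<V^*\le \hat V$ for a known finite $\hat V$. (C) The minimization problems below are solved globally, and their finite infima are attained.

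A *schedule* is a set $C$ of stages containing $0$ and $N-1$. It plays the role of the complement of the simplicity set in [1]. Its *windows* are its maximal runs of consecutive stages, so distinct windows share no knot. It has *type* $(m,\ell)$ if it has at most $m$ windows, each of at most $\ell$ stages. Define
$$J_C^-=\sum_{i\in C}c_i+\sum_{i\notin C}a_i,\qquad J_C^+=\sum_{i\in C}c_i+\sum_{i\notin C}b_i,\qquad V^\pm(C)=\min_xJ^\pm_C(x).$$
The pessimistic problem $V^+(C)$ is the adaptive problem of [1] with admissibility imposed as a constraint. We have $V^-(C)\le V^*\le V^+(C)$, and both bounds improve as $C$ grows.

A *scheduler* knows $a$, $b$, the reduction and lifts, and the parameters of the problem class. It may use $c_i$ only after *opening* stage $i$. Write $Q$ for the set of opened stages. The scheduler *succeeds* at accuracy $\delta$ if it ends with
$$V^+(Q)\le(1+30\delta)V^*. \tag{1}$$
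Note that $|Q|$ bounds the number of complex stages in every problem it solves.

The *price* of a class of instances is the least $q$ for which some scheduler, possibly randomized, opens at most $q$ stages and succeeds with probability at least $1/2$ on every instance. Classes include all horizon lengths.

## IV. Adaptive Scheduling

### A. Conditions on the Schedule

Fix $0<\varepsilon\le\delta\le1/100$. Let $R_Cx$ be the plan obtained by replacing $x_i$ with $\psi_i^\dagger(\psi(x_i))$ at both knots of every stage outside $C$.

**Definition 1 (Sufficiency).** A schedule $C$ is $(\varepsilon,\delta)$-*sufficient* if, with $v=V^-(C)$,
$$V^+(C)\le(1+\varepsilon)v, \tag{2a}$$
$$J_C^+(R_Cx)\le(1+\delta)J_C^-(x)\quad\text{whenever } J_C^-(x)\le(1+2\varepsilon)v. \tag{2b}$$

This is admissibility with a margin. For example, suppose the state spaces are compact and $J_C^-$ is lower semicontinuous. Suppose also that $J_C^+\circ R_C$, restricted to plans of finite optimistic cost, is continuous and equal to $v$ at every minimizer of $J_C^-$. Minimizing sequences have subsequences converging to minimizers, so for every $\delta$ the schedule is sufficient for small enough $\varepsilon$.

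The sufficient schedule is only a benchmark. No algorithm is told what it is.

### B. Conditions on the Simple System

The first algorithm needs no further condition. The second and third use the following, respectively.

**Definition 2 (Settling).** Let $\bar y$ be a known reference with $a_i(\bar y_i,\bar y_{i+1})=0$. The template *settles in $\tau$ stages* if every template path over $\tau$ consecutive interior stages, of cost $J\le\hat V$, has two replacements of cost at most $(1+\varepsilon)J$. One keeps the first state and ends on the reference. The other starts on the reference and keeps the last state.

**Assumption 2 (Convex refinement).** The state spaces are Euclidean, $\psi$ is linear, and every $c_i-a_i$ is convex. The function $f(y_1,\dots,y_{N-1})=\sum_i a_i$ is finite and $\mu$-strongly convex, with $L$-Lipschitz gradient. Put $\kappa=L/\mu$.

Assumption 2 allows arbitrary convex constraints and arbitrary linear dynamics for the omitted states, since both can be placed in $c_i-a_i$.

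### C. Formal Definition of the Algorithms

The first algorithm limits how much of a plan may rely on unchecked optimism. Partition the interior stages into consecutive blocks of length $\ell$, allowing the two end blocks to be shorter.

**Algorithm 1 (Limited optimism).** Start with $Q=\{0,N-1\}$ and repeat:

1. Minimize over plans and over unions $S$ of at most $2m$ unopened blocks:
$$V^\circ(Q)=\min_{x,S}\ \sum_{i\in Q}c_i+\sum_{i\in S}a_i+\sum_{i\notin Q\cup S}b_i .$$
2. If $V^+(Q)\le(1+\delta)V^\circ(Q)$, return the pessimistic solution. Otherwise open the minimizing $S$.

The second algorithm repairs the reference locally. For an interval $I$, let $\underline w(I)$ be the minimum of $\sum_{i\in I}c_i$ with free end knots. Let $\overline w(I)$ be the minimum with the end knots on the lifted reference. In both cases $x_0$ stays fixed and $x_N$ stays free. Put $\bar b_i=b_i(\bar y_i,\bar y_{i+1})$. Summing over the windows $I$ of $Q$, define
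$$\underline V(Q)=\sum_I\underline w(I),\qquad \overline V(Q)=\sum_I\overline w(I)+\sum_{i\notin Q}\bar b_i .$$
Restriction and concatenation of plans give $\underline V(Q)\le V^*\le V^+(Q)\le\overline V(Q)$.

**Algorithm 2 (Window growth).** Start with $Q=\{0,N-1\}$. While $\overline V(Q)>(1+30\delta)\underline V(Q)$:

1. Give each unopened stage the priority $\bar b_i$, and each window $I$ of $Q$ the priority $(\overline w(I)-\underline w(I))/|I|$.
2. Select an item of highest priority. If it is a stage, open it. If it is a window, open the adjacent stage on each side, where one exists.

The third algorithm uses a local indicator. For an interval $I$ of interior stages, a subscript $I$ restricts a vector to the knots of $I$. With $d_i=b_i-a_i\ge0$, define
$$r_I(y)=\frac{|\nabla_If(y)|^2}{L}+\min_z\Big\{\sum_{i\in I}d_i(z)+L|z-y_I|^2\Big\}.$$
This is a problem in template variables only.

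**Algorithm 3 (Decreasing threshold).** Let $Q_0$ consist of the first $\ell$ and last $\ell$ stages. Put $\lambda_t=\hat V\rho^t$, where $\rho=1-1/(16\kappa+2)$. For $t=0,1,\dots$:

1. Solve $V^-(Q_t)$, and let $y^t$ be the template path of its solution.
2. If $V^+(Q_t)\le(1+5\delta)V^-(Q_t)$, return the pessimistic solution.
3. Form $Q_{t+1}$ by opening every interior interval $I$ with $|I|\le\ell$ and $r_I(y^t)>\lambda_t$.

## V. Theoretical Analysis

We state the main result, prove its three upper bounds and its lower bounds in turn, and then consider the closed loop.

**Theorem 1.** *Let $m\ge4$, $\ell\ge1$, and $0<\varepsilon\le\delta\le1/100$. Consider instances that satisfy Assumption 1 and have an $(\varepsilon,\delta)$-sufficient schedule of type $(m,\ell)$.*

*(a) The price of this class is $\Theta(m^2\ell)$.*

*(b) For templates that settle in $\tau\ge1$ stages, it is $\Theta(m\ell+m\min\{m\ell,\tau\})$.*

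*(c) Under Assumption 2, it is $\Theta(m\ell)$, with constants depending only on $\kappa$.*

*(d) Fix a template $y'=Ay+Bu$ with $(A,B)$ controllable, $A$ invertible, and positive definite quadratic state and input costs. If $\delta=\varepsilon$ is small enough and $m\le\varepsilon^{-1/2}$, the price over all anchors is $\Theta(m\ell+m\min\{m\ell,\log(1/\varepsilon)\})$, with constants depending only on the template.*

*The constants in (a) and (b) are absolute.*

The template $y'=y+u$ falls under both (c) and (d). For it, the logarithmic overhead is caused by nonconvexity of the anchor.

### A. Arbitrary Models

We first show that a sufficient schedule can be exploited without opening all of it.

**Lemma 2.** *Let $C$ be sufficient and let $C'\subseteq C$ be a schedule. If a plan $x$ satisfies*
$$H:=\sum_{i\in C'}c_i+\sum_{i\in C\setminus C'}b_i+\sum_{i\notin C}a_i\le(1+2\varepsilon)v,$$
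*then $V^+(C')\le(1+\delta)H$.*

*Proof.* Write $H=J_C^-(x)+h$, where $h=\sum_{C\setminus C'}(b_i-c_i)\ge0$. Since $H$ is finite, the knots of stages in $C\setminus C'$ are on the manifold, and $R_C$ does not move them. By (2b),
$$J^+_{C'}(R_Cx)=J_C^+(R_Cx)+h\le(1+\delta)H.\qquad\blacksquare$$

**Proposition 3.** *Algorithm 1 always stops, and then $V^+(Q)\le(1+\delta)V^+(C)$ for every schedule $C$ of type $(m,\ell)$. If one such schedule is sufficient, it stops within $2m+1$ rounds, with*
$$|Q|\le2+4m^2\ell,\qquad V^+(Q)\le(1+\delta)^2V^*.$$

*Proof.* The test passes if $S$ is empty, so every other round opens a block and the algorithm stops. A schedule $C$ of type $(m,\ell)$ meets at most $2m$ blocks. Taking the unopened ones as $S$ and comparing costs stage by stage gives $V^\circ(Q)\le V^+(C)$. This proves the first claim.

Now let $C$ be sufficient, and suppose a round selects $(x,S)$ with $S\cap C=\emptyset$. Put $C'=C\cap Q$. That round charges $c_i$ on $C'$, $b_i$ on $C\setminus C'$, and at least $a_i$ elsewhere. The quantity in Lemma 2 therefore satisfies
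$$H\le V^\circ(Q)\le V^+(C)\le(1+\varepsilon)v .$$
Hence $V^+(Q)\le V^+(C')\le(1+\delta)V^\circ(Q)$, and the test passes.

Every round that fails the test thus opens a new block meeting $C$. There are at most $2m$ such rounds, each opening at most $2m\ell$ stages. The cost bound follows from (2a) and $v\le V^*$. $\blacksquare$

Suppose the models are finite, with at most $e_s$ template and $e_c$ complex states and transitions per stage. Each round is then a dynamic program with a counter for the blocks in $S$. The total work is $O(m^2Ne_s+m^4\ell e_c)$, compared with order $Ne_c$ for dynamic programming on the full model.

### B. Templates That Settle

Settling converts a sufficient schedule into a set of independent local problems.

**Lemma 4.** *Suppose the template settles in $\tau$ stages, and $C$ is sufficient with at most $m$ windows. Let $D$ consist of all stages within distance $\tau$ of $C$. Then $|D|\le|C|+2m\tau$ and*
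$$\overline V(D)-\underline V(D)\le G:=3.01\,\delta V^*.$$

*Proof.* The size bound is immediate. Call a gap between windows of $C$ *long* if it has more than $2\tau$ stages. The set $D$ omits exactly the middle parts of the long gaps.

Take a minimizer of $J_C^-$. In each long gap, use settling to reach the reference in the first $\tau$ stages and to leave it in the last $\tau$, following it in between. The knots of $C$ are unchanged, and the new plan $x$ has $J_C^-(x)\le(1+\varepsilon)v$. The plan $R_Cx$ follows the lifted reference outside $D$. Since $c_i\le b_i$, condition (2b) gives
$$\overline V(D)\le J_C^+(R_Cx)\le(1+\delta)(1+\varepsilon)v .$$

Next take a minimizer of $\underline w(W)$ on each window $W$ of $D$. Their total cost is $\underline V(D)\le\hat V$. Charging $a_i$ on $D\setminus C$ does not increase it. Apply the same replacements in the long gaps and join the pieces along the reference. This gives a plan with $J_C^-\le(1+\varepsilon)\underline V(D)$, so $\underline V(D)\ge(1-\varepsilon)v$.

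The difference of the two bounds is at most $(3\delta+\delta^2)v\le G$. $\blacksquare$

**Proposition 5.** *Under the hypotheses of Lemma 4, Algorithm 2 succeeds and opens at most $5(|C|+2m\tau)$ stages.*

*Proof.* The stopping test implies (1). Put $\lambda=G/|D|$. Give each window $W$ of $D$ the weight $\overline w(W)-\underline w(W)$, and each stage outside $D$ the weight $\bar b_i$. The total weight is at most $G$.

Consider the steps taken before the highest priority first drops to $\lambda$ or below. The initialization and the steps that open a stage of $D$ together open at most $2|D|$ stages.

In any other step, the selected item $I$ is either a single stage outside $D$ or a window whose adjacent stages are outside $D$. In both cases $I$ is a union of whole windows of $D$ and stages outside $D$. Concatenating solutions bounds $\overline w(I)$ from above, and restricting solutions bounds $\underline w(I)$ from below. Hence the weight contained in $I$ is at least $|I|$ times its priority, which exceeds $\lambda|I|$.

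Windows only grow and merge, so these selected items are pairwise nested or disjoint. The maximal ones are disjoint and have total length at most $G/\lambda=|D|$. Every stage opened in such a step lies in or next to a maximal item, which accounts for at most $3|D|$ stages. Thus $|Q|\le5|D|$ throughout.

Once all priorities are at most $\lambda$,
$$\overline V(Q)-\underline V(Q)\le\lambda|Q|+\lambda|D\setminus Q|+\sum_{i\notin D}\bar b_i\le7G .$$
Then $\underline V(Q)\ge V^*-7G$. Since $7G\le30\delta(V^*-7G)$ for $\delta\le1/100$, the algorithm stops. $\blacksquare$

Algorithm 2 does not use $m$, $\ell$, $\tau$, or $\varepsilon$. Settling follows from a standard controllability condition on the template alone.

**Lemma 6.** *Suppose $a_i(y,y')\ge\max\{\sigma_i(y),\sigma_{i+1}(y')\}$ for functions $\sigma_i\ge0$. Suppose that whenever $\sigma_i(y)\le r$, the template can be steered in $\nu\ge1$ stages from $y$ at knot $i$ to the reference, and from the reference to $y$ at knot $i$, provided those stages are interior. Let each motion cost at most $\gamma\sigma_i(y)$, with $\gamma\ge1$. Then the template settles in*
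$$\tau=\nu+\lceil\hat V/r\rceil+\lceil\gamma\ln(\gamma/\varepsilon)\rceil$$
*stages, where $r=\infty$ is allowed.*

*Proof.* Replace the given path by a cheapest one with the same first state. Number its knots $0,\dots,\tau$, and let $T_j\le J$ be its cost from knot $j$ onward.

Call $j\le\tau-\nu$ *good* if $\sigma_j(y_j)\le r$. At a good knot, optimality gives $T_j\le\gamma\sigma_j(y_j)\le\gamma(T_j-T_{j+1})$, so $T_{j+1}\le(1-1/\gamma)T_j$. At most $\hat V/r$ of the knots $j\le\tau-\nu$ are not good, so more than $\lceil\gamma\ln(\gamma/\varepsilon)\rceil$ are good. At the last good knot, $\sigma_j(y_j)\le T_j\le\varepsilon J/\gamma$. Steering to the reference from there adds at most $\varepsilon J$.

Reversing time gives the other replacement. $\blacksquare$

### C. Convex Refinements

**Proposition 7.** *Suppose Assumption 2 holds and a sufficient schedule of type $(m,\ell)$ exists. Then Algorithm 3 stops within $O_\kappa(\log(m\hat V/(\varepsilon V^*)))$ rounds, with $|Q|=O_\kappa(m\ell)$ and $V^+(Q)\le(1+5\delta)V^*$.*

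*Proof.* See Appendix A. $\blacksquare$

Because the size bound is independent of accuracy, it gives an exact result for the lazy constraint setting suggested in the discussion of [1].

**Corollary 8.** *Under Assumption 2, let $\psi$ be the identity, and let $b_i=c_i$ be $a_i$ restricted to a closed convex set. Suppose the optimal plan lies in the interior of these sets at all stages outside a schedule of type $(m,\ell)$. If Algorithm 3 is instead stopped when $y^t$ is feasible, it returns the exact optimum after opening $O_\kappa(m\ell)$ stages.*

*Proof.* By convexity, dropping the inactive constraints leaves the optimum unchanged. By strong convexity, the schedule is then $(\varepsilon,\varepsilon)$-sufficient for all small $\varepsilon$. Appendix A bounds $|Q_t|$ independently of $\varepsilon$ up to a round $T_0$ that tends to infinity as $\varepsilon\to0$. The bound therefore holds for all $t$.

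Eventually $Q_t$ is constant. Since $\lambda_t\to0$, we then have $r_{\{i\}}(y^t)=0$ for every unopened $i$. So $y^t$ is feasible, and hence optimal. $\blacksquare$

### D. Lower Bounds

**Proposition 9.** *Each class in Theorem 1 has price at least $(m-2)\ell$. Class (b) has price $\Omega(m\min\{m\ell,\tau-1\})$, and class (d) has price $\Omega(m\min\{m\ell,\log(1/\varepsilon)\})$.*

*Proof.* See Appendix B. $\blacksquare$

*Proof of Theorem 1.* Propositions 3, 5, and 7 give the upper bounds in (a)–(c), using the better of Algorithms 1 and 2 for (b). For (d), Lemma 6 applies with $\bar y=0$, $r=\infty$, and $\sigma_i$ a small multiple of $|y|^2$. Thus $\tau=O(\log(1/\varepsilon))$. Proposition 9 gives the lower bounds, taking $\tau=m\ell+1$ for (a). $\blacksquare$

Two examples explain the design of Algorithm 1 and the margin in Definition 1. Both have states $\{0,1\}$, identity reduction, and one special stage $j$ chosen uniformly from $\{2,\dots,N-3\}$. Finding $j$ takes $\Omega(N)$ openings in expectation.

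*Refining until the solution is admissible can take $\Omega(N)$ stages.* Let the template keep its state at zero cost. Stage $0$ selects state $1$ at cost $1$ or state $0$ at cost $2$, and the last stage is free. Every $b_i$ forbids state $1$, and $c_i=a_i$ except that $c_j=b_j$. The schedule $\{0,j,N-1\}$ is sufficient. Yet the optimistic solution is infeasible, with value $V^*/2$, until $j$ is opened. For $N>8$, Algorithm 1 with $(m,\ell)=(3,1)$ returns the optimum in its first round.

*Condition (2b) cannot be dropped.* Let $a_i\equiv0$. Stage $0$ forces $x_1=0$ at cost $1$, and the last stage requires $x_{N-1}=1$ at no cost. Every $b_i$ forbids a change of state, and $c_i=b_i$ except that $c_j=a_j$. The schedule $C=\{0,j,N-1\}$ has $V^+(C)=V^-(C)$, and the template settles in one stage. Yet $V^+(Q)=\infty$ until $j$ is opened.

### E. Closed-Loop Feasibility and Stability

Consider regulation to the origin with stage cost $V_I(x,u)\ge\alpha_1(|x|)$ and with $V^*(x)\le\alpha_2(|x|)$ on feasible states, where $\alpha_1,\alpha_2\in\mathcal K_\infty$. Assume a feasible terminal policy that keeps the terminal set invariant and decreases the terminal cost by at least $V_I$. At each time the controller runs a scheduler. It then uses the cheaper of the new plan and the previous plan shifted by the terminal policy.

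**Corollary 10.** *Suppose the hypotheses of Proposition 3, 5, or 7, including a sufficient schedule, hold at every visited nonzero state. With the corresponding algorithm, the nominal closed loop is recursively feasible, the origin is asymptotically stable, and the total cost is at most $(1+30\delta)V^*(x_0)$. The bound on complex stages holds at every time.*

*Proof.* Let $J_k$ be the cost of the plan used at time $k$. The shifted plan is feasible, so $J_{k+1}\le J_k-V_I(x_k,u_k)$. Also $\alpha_1(|x_k|)\le J_k\le(1+30\delta)\alpha_2(|x_k|)$. Monotonicity of $J_k$ gives stability, and summing the decrease gives convergence and the cost bound. $\blacksquare$

The sufficient schedule may change arbitrarily between times. If it is tied to the terrain, Algorithm 1 can also reuse its work. Fix the blocks in absolute time and keep them open once opened. Suppose one set of absolute times, meeting $B$ blocks, yields a sufficient schedule of type $(m,\ell)$ at every step when restricted to the horizon and joined with the two end stages. By the proof of Proposition 3, every failed test opens one of those $B$ blocks. Hence $T$ control steps take at most $T+B$ rounds and open at most $2mB$ blocks.

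## VI. Application to Legged Systems

In the quadruped of [1], the template describes the body and the anchor adds feet and joints. Suppose stance footholds are prescribed and the cost separates into body and foot terms. Then $a_i$ is the body cost subject to rigid body dynamics and force limits. Every feasible anchor motion projects to a template motion of no greater cost, so Assumption 1(A) holds. If the anchor may choose footholds, the template must have that freedom too.

The cost $b_i$ also requires that the reference foot motion satisfy the joint, motor, and clearance constraints. The count $m$ includes the two ends of the horizon and the events, such as takeoff and landing, at which those constraints matter. Proposition 3 needs no controllability, so flight phases cause no difficulty. Proposition 5 requires a reference that is feasible for the body model, but that reference may violate the leg constraints by any amount.

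## VII. Discussion

The algorithms provide different certificates when they stop.

| Algorithm | Added condition | Complex stages | Certified against |
|---|---|---|---|
| 1 | None | $2+4m^2\ell$ | Every schedule of type $(m,\ell)$ |
| 2 | Settling | $5m\ell+10m\tau$ | The full model |
| 3 | Convex refinement | $O_\kappa(m\ell)$ | The full model |

These certificates are valid whether or not a sufficient schedule exists. Sufficiency supplies the size bounds and, for Algorithm 1, the comparison with the full model.

The results count complex stages and do not predict solve times. They assume global solutions, which local nonlinear solvers do not guarantee. They also treat optimization over template variables as inexpensive, including the lifted constraints and the discrete choice in Algorithm 1. The constants are not optimized, and no experiments are reported. Finally, Proposition 7 charges every window the length of the longest one. Whether $m\ell$ can be replaced there by $|C|$ remains open.

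## VIII. Conclusion

With an optimistic template, a small schedule that suffices with a margin can be exploited without knowing where it lies. The resulting number of complex stages has a bound independent of the horizon. The worst-case overhead is a factor of order $m$ in general, at most of the order of a settling time per window for templates that settle, and a constant factor for well-conditioned convex refinements.

## Appendix

### A. Proof of Proposition 7

We analyze the iteration with its stopping test ignored. Let $C$ be the sufficient schedule.

**Reduction to template variables.** For a window $W$, define
$$\varphi_W(y)=\inf\Big\{\sum_{i\in W}(c_i-a_i)(x):\ \psi(x_i)=y_i\text{ for }1\le i\le N-1\Big\}.$$
This function is convex and nonnegative, and it depends only on $y_W$. For interior $W$, lifting gives $\varphi_W\le\sum_{i\in W}d_i$.

Let $F_Q$ be $f$ plus the sum of $\varphi_W$ over the windows of $Q$. It is $\mu$-strongly convex, increases with $Q$, and has minimum $V^-(Q)$. Put
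$$V_t=V^-(Q_t),\qquad E_t=(1+2\varepsilon)v-V_t,\qquad u_t=E_t/\lambda_t .$$
The sequence $E_t$ is nonincreasing, $E_t\ge\varepsilon v$ by (2a), and $u_0\le2$.

Let $y^-$ and $y^+$ be the template paths of minimizers of $J_C^-$ and $J_C^+$. By (2a),
$$F_{Q_t}(y^+)\le(1+\varepsilon)v,\qquad F_C(y^+)+\sum_{i\notin C}d_i(y^+)\le(1+\varepsilon)v .$$
Strong convexity gives $|y^t-y^+|^2\le2(E_t-\varepsilon v)/\mu$ and $|y^+-y^-|^2\le2\varepsilon v/\mu$. Therefore
$$|y^t-y^+|^2\le\frac{2E_t}\mu,\qquad|y^t-y^-|^2\le\frac{4E_t}\mu,\qquad\sum_{i\notin C}d_i(y^+)\le E_t. \tag{3}$$
Similarly, $F_{Q_t}(y^{t+1})\le V_{t+1}$ gives
$$|y^{t+1}-y^t|^2\le2(E_t-E_{t+1})/\mu. \tag{4}$$

By optimality of $y^-$, the gradient $\nabla f(y^-)$ vanishes at knots belonging to no window of $C$. For each window $W$ of $C$, optimality also gives
$$\varphi_W(y)\ge\varphi_W(y^-)-\langle\nabla_Wf(y^-),y_W-y^-_W\rangle. \tag{5}$$

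**Properties of the indicator.** Put
$$\Delta_I(y,y')=|\nabla_If(y)-\nabla_If(y')|^2/L+L|y_I-y'_I|^2 .$$
For any family of interior intervals with disjoint knots,
$$r_I(y')\le2r_I(y)+2\Delta_I(y,y'),\qquad\sum_I\Delta_I(y,y')\le2L|y-y'|^2. \tag{6}$$
To *repair* $y$ on such a family, replace each $y_I$ by the minimizer in $r_I(y)$. Smoothness and $\langle g,h\rangle\le|g|^2/(2L)+L|h|^2/2$ show that the result $\tilde y$ satisfies
$$f(\tilde y)+\sum_I\sum_{i\in I}d_i(\tilde y)\le f(y)+\sum_Ir_I(y). \tag{7}$$

**Counting opened stages.** Call an interval *remote* if it shares no knot with a window of $C$. The set $Q_0$ and all nonremote intervals of length at most $\ell$ together cover at most $3m\ell$ stages.

For remote intervals with disjoint knots, use $\nabla_If(y^-)=0$ and the choice $z=y_I^+$. By (3),
$$\sum_Ir_I(y^t)\le L|y^t-y^-|^2+E_t+L|y^t-y^+|^2\le7\kappa E_t .$$
A maximal knot-disjoint family of remote intervals selected in round $t$ thus has at most $7\kappa u_t$ members. Every selected remote interval shares a knot with one of them. Hence
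$$|Q_{T+1}|\le3m\ell+21\kappa\ell\sum_{t=0}^Tu_t. \tag{8}$$

**Contraction.** For each interior window $W$ of $C$, put
$$e_W=\varphi_W(y^-)+|\nabla_Wf(y^-)|^2/L .$$
Applying (5) at the minimizer in $r_W(y^-)$ gives $e_W\le\frac32r_W(y^-)$. By (6),
$$e_W\le3r_W(y^t)+3\Delta_W(y^t,y^-). \tag{9}$$

Let $\mathcal U_t$ be the family of windows of $C$ not contained in $Q_{t+1}$. They are interior, by the choice of $Q_0$, and each has $r_W(y^t)\le\lambda_t$. For any $\mathcal R\subseteq\mathcal U_t$, (4) and (6) give
$$\sum_{W\in\mathcal R}r_W(y^{t+1})\le2\lambda_t|\mathcal R|+8\kappa(E_t-E_{t+1}). \tag{10}$$

Let $\mathcal T$ consist of the windows in $\mathcal U_t$ with $e_W\le\lambda_t$, and let $\mathcal R=\mathcal U_t\setminus\mathcal T$. Obtain $C_t$ from $C$ by deleting the windows in $\mathcal T$. Expand $f$ about $y^-$ by strong convexity, apply (5) to the retained windows, and minimize the remaining quadratic. This yields
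$$V^-(C_t)\ge v-\sum_{W\in\mathcal T}\Big(\varphi_W(y^-)+\frac{|\nabla_Wf(y^-)|^2}{2\mu}\Big)\ge v-\kappa\sum_{W\in\mathcal T}e_W .$$

Now repair $y^{t+1}$ on $\mathcal R$. The other windows of $C_t$ lie in $Q_{t+1}$ and their knots are unchanged. By (7) and (10),
$$V^-(C_t)\le V_{t+1}+2\lambda_t|\mathcal R|+8\kappa(E_t-E_{t+1}).$$
Put $s_t=\sum_{W\in\mathcal U_t}\min\{\lambda_t,e_W\}$ and $\chi=8\kappa/(8\kappa+1)$. Combining the last two inequalities gives
$$E_{t+1}\le\chi E_t+(1-\chi)(2\varepsilon v+2\kappa s_t). \tag{11}$$

**Summing over thresholds.** Divide (11) by $\lambda_t$ and sum. Since $\rho-\chi=(1-\chi)/2$,
$$\sum_{t=0}^Tu_t\le\frac{2u_0}{1-\chi}+\sum_{t=0}^T\frac{4\varepsilon v}{\lambda_t}+4\kappa\sum_{t=0}^T\frac{s_t}{\lambda_t}. \tag{12}$$

Let $M=3+192\kappa^2$. By (9), a window in $\mathcal U_t$ with $e_W>M\lambda_t$ has $\Delta_W(y^t,y^-)>64\kappa^2\lambda_t$. By (3) and (6), these quantities sum to at most $8\kappa E_t$. There are therefore at most $u_t/(8\kappa)$ such windows. They contribute at most $\frac12\sum_tu_t$ to the right side of (12), which can be absorbed on the left.

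For the remaining terms, each fixed window satisfies
$$\sum_{t:\,e_W\le M\lambda_t}\min\{1,e_W/\lambda_t\}\le\frac{2+\ln M}{1-\rho}.$$
Indeed, the terms with $e_W\le\lambda_t$ form a geometric series, and at most $1+\ln M/(1-\rho)$ other rounds occur. Consequently
$$\sum_{t=0}^Tu_t=O_\kappa\big(m+\varepsilon v/\lambda_T\big). \tag{13}$$

**Termination.** Let $T_0$ be the first round with $\lambda_t\le\varepsilon v/(4\kappa m)$. Then $T_0=O_\kappa(\log(m\hat V/(\varepsilon V^*)))$, and (13) gives $E_{T_0}=O_\kappa(\varepsilon v)$. For $t\ge T_0$, the bound $s_t\le m\lambda_t$ and (11) give
$$E_{t+1}-\tfrac52\varepsilon v\le\chi\big(E_t-\tfrac52\varepsilon v\big).$$
After $O_\kappa(1)$ further rounds, $\varepsilon v\le E_t\le3\varepsilon v$. Among the next $\lceil32\kappa\rceil$ rounds, some round $T$ has $E_T-E_{T+1}\le\varepsilon v/(16\kappa)$. By (10),
$$\sum_{W\in\mathcal U_T}r_W(y^{T+1})\le\varepsilon v .$$

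Take the optimistic solution for $Q_{T+1}$, repair its template path on $\mathcal U_T$, and lift the repaired knots. Let $C'$ be the union of the windows of $C$ contained in $Q_{T+1}$. By (7), the quantity in Lemma 2 satisfies $H\le V_{T+1}+\varepsilon v\le(1+2\varepsilon)v$. Therefore
$$V^+(Q_{T+1})\le(1+\delta)(1+2\varepsilon)v\le(1+5\delta)(1-\varepsilon)v\le(1+5\delta)V_{T+1}.$$
The test passes by round $T+1$. Since $T=T_0+O_\kappa(1)$, (8) and (13) give $|Q_{T+1}|=O_\kappa(m\ell)$. $\blacksquare$

### B. Proof of Proposition 9

All instances use the identity reduction. Any pair $c_i\le b_i$ can then be realized by giving the anchor an extra input that the lift holds at zero. Unless stated otherwise, $a_i=c_i=b_i$ on interior stages.

**The basic bound.** Let $c_0\equiv1$ and $c_{N-1}\equiv0$. Set $b_i\equiv\infty$ on $m-2$ intervals of length $\ell$, separated from each other and from the end stages. These intervals and the end stages form a sufficient schedule, and all of it must be opened. This works for any template with a path of finite cost, and every $c_i-a_i$ is convex.

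**A search problem.** Take disjoint sets $H_1,\dots,H_p$ of $h$ stages each. Choose $g$ uniformly. In every $H_j$ with $j\ne g$, independently choose a uniform *blocking stage*. Suppose that opening a stage reveals only whether it is blocking, and that success requires opening all of $H_g$. We claim that success with probability $1/2$ requires a budget
$$q\ge ph/8. \tag{14}$$

Fix the scheduler's random choices. Place a uniform blocking stage in $H_g$ as well, and run the scheduler on this auxiliary instance for at most $q$ openings. The two runs agree until the added blocking stage is opened. Success thus implies that the auxiliary run finds it. That run is independent of $g$, so the success probability is at most $1/p$ times the expected number of blocking stages it finds.

An opening in a set with fewer than $h/2$ earlier openings finds its blocking stage with conditional probability at most $2/h$. At most $2q/h$ sets receive $h/2$ or more openings. The expected number found is thus at most $4q/h$, which proves (14).

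In both constructions below, $1\le h\le p\ell$. Each $H_j$ consists of at most $p$ runs of at most $\ell$ stages, separated by single stages, and so spans at most $2h-1$ stages. On $H_j$, the cost $b_i$ adds a constraint to $a_i$. We set $c_i=b_i$ at blocking stages and $c_i=a_i$ at the other stages of $H_j$. The data $a$ and $b$ reveal nothing about the random choices.

**Class (b).** The claim is empty for $\tau=1$. Otherwise put $p=\lfloor m/3\rfloor$ and $h=\min\{p\ell,\tau-1\}$.

The template is a star graph with $p$ arms, each of $\tau$ edges. In one stage it may stay or cross one edge, at no cost. With the center as reference, it settles in $\tau$ stages.

Let $N=p(2h+2)+1$, and call the stages numbered by multiples of $2h+2$ *checkpoints*. Stage $0$ selects the tip of any arm at cost $1$. Every other checkpoint requires the state to rest at a tip, at no cost, with $b_i=c_i$. Place $H_j$ between the $j$th and $(j+1)$th checkpoints, adjacent to neither. Its constraint forbids the state from lying in arm $j$.

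Changing tips takes $2\tau\ge2h+2$ stages, but only $2h+1$ lie between checkpoints. A plan that respects the checkpoints therefore stays in one arm.

Let $C$ contain the checkpoints, the blocking stages, and $H_g$. It has at most $(p+1)+(p-1)+p\le m$ windows, each of length at most $\ell$. Every plan with finite $J_C^-$ stays in arm $g$ and has $J_C^+=J_C^-=1$. Thus $C$ is sufficient. Moreover, $V^+(Q)=\infty$ unless $H_g\subseteq Q$, so (14) applies.

**Class (d).** Let $n$ be the state dimension and $\alpha$ the least eigenvalue of the state weight. Let $A_c$ be the infinite-horizon optimal closed-loop matrix. It is stable. It is also invertible, because $A_c=(I+BM_u^{-1}B^\top P)^{-1}A$, where $M_u$ is the input weight and $P$ is the Riccati solution.

Fix $|z_0|=1$ and put $z_t=A_c^tz_0$. Then $z_t\to0$, and $|z_t|\ge\theta^t$ for some $\theta\in(0,1)$. The path $z$ is optimal between any two of its points. Since the cost is quadratic, another path $y$ with the same ends costs at least $\alpha\max_t|y_t-z_t|^2$ more.

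Put
$$p=\lfloor m/4\rfloor,\qquad r=\theta^{2h}/2,\qquad\beta=\alpha r^2/4,$$
and take $T\ge2h+2$ large. Stage $0$ forces $x_1=z_T$ at no cost. It is followed by $p$ *slots*, each consisting of:

- $n$ ordinary stages;
- a *gate* stage that must end at $z_0$ or $0$, with a toll for ending at $0$;
- $T$ stages numbered $t=0,\dots,T-1$, of which the last must end at $z_T$.

Gates and last stages carry the quadratic cost as well, and have $b_i=c_i$. Place $H_j$ among stages $1,\dots,2h-1$ of slot $j$, with the constraint $|y_t-z_t|\le r$. The slots are independent because their end states are fixed.

Let $s$ be the least template cost of a slot through $z_0$. Then $\alpha\le s\le s_{\max}$, where $s_{\max}$ depends only on the template. Let $\eta$ be the least template cost through $0$, without the toll. Controllability gives $\eta\to0$ as $T\to\infty$. Choose $T$ so that $\eta\le\beta$, and set the toll to $s-\beta-\eta\ge0$.

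If no constraint of $H_j$ is imposed, slot $j$ has optimal cost $s-\beta$. If one is imposed, it forces $|y_t|\ge r$. Passing through $0$ then costs at least $s-2\beta+\alpha r^2=s+2\beta$, so the optimal cost is $s$, attained along $z$.

Choose $h=\min\{p\ell,\lfloor c_*\ln(1/\varepsilon)\rfloor\}$, with $c_*=1/(16\ln(1/\theta))$. Then $\beta\ge\alpha\varepsilon^{1/4}/16$. Since $p\le\varepsilon^{-1/2}$, for small enough $\varepsilon$ we have $h\ge1$ and
$$\beta>30\varepsilon p\,s_{\max}. \tag{15}$$

Let $C$ contain stage $0$, the gates, the last stage of each slot, the blocking stages, and $H_g$. It has at most $4p\le m$ windows, each of length at most $\ell$, and $v=ps-\beta$. By (15), a plan with $J_C^-\le(1+2\varepsilon)v$ is within $\beta$ of optimal in every slot. In each slot $j\ne g$ it therefore passes through $z_0$ and stays within $r/2$ of $z$. It has $J_C^+=J_C^-$, so $C$ is sufficient and $V^*=v$.

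If $Q$ omits a stage of $H_g$, the pessimistic problem imposes a constraint in every slot. Then
$$V^+(Q)\ge ps=V^*+\beta>(1+30\varepsilon)V^*.$$
Success requires $H_g\subseteq Q$, and (14) completes the proof. $\blacksquare$
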